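\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\mP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\bw}{\mathbf w}
\DeclareMathOperator{\tr}{tr}

\title[Optimality of heat flow maps]{Characterizing the distributions for which heat flow maps are optimal transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimal transport, Kim--Milman map, probability flow, commuting Hessians, Gaussian mixtures}

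\begin{document}

\begin{abstract}
The heat flow map of Kim and Milman, which is also the probability flow of a diffusion model, transports the standard Gaussian to a given distribution. It is known to be an optimal transport map in a few symmetric cases, and counterexamples show that it is not always optimal. We determine when it is, in two settings. First, under a tail condition that covers all compactly supported and all sub-Gaussian distributions, the flow is optimal between all times if and only if the distribution is an orthogonal product of one-dimensional and radially symmetric factors. For every other such distribution, the map from the Gaussian fails to be optimal at all but a discrete set of positive noise levels. Second, for a finitely supported distribution, optimality between a single pair of positive noise levels already forces a product of one-dimensional factors. As a consequence, in dimension at least two the Kim--Milman map differs from the Brenier map on an open dense subset of the Wasserstein space.
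\end{abstract}

\maketitle

\section{Introduction}

Two maps are widely used to transport the standard Gaussian measure $\gamma$ on $\R^d$ to a probability measure $\mu$. The first is the Brenier map \cite{Bre}, which minimizes the quadratic cost. The second was constructed by Kim and Milman \cite{KM}. One lets $\mu$ diffuse towards $\gamma$ and follows the velocity field of this evolution backwards. Under the name of probability flow, the same map is the deterministic sampler of score-based diffusion models \cite{Song}.

The problem of comparing the two maps was raised in \cite[Section 6]{KM}. Kim and Milman gave a sufficient condition for equality, which holds in dimension one and for radial measures. They expected the maps to differ in general. Tanana \cite{Tan} found a counterexample with an anisotropic Gaussian source, and noted that the maps agree for the standard source and any Gaussian target. Khrulkov et al.\ \cite{Khr} conjectured, on numerical evidence, that they always agree for the standard source. Lavenant and Santambrogio \cite{LS} disproved this by constructing a density along whose evolution optimality must fail at some time. Zhang et al.\ \cite{Zha} then pointed out that this example concerns neither finite data sets nor finite time intervals. They proved optimality in that setting when the data lie on a line.

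Thus there are sufficient conditions on one side and particular counterexamples on the other. To our knowledge it has remained open which distributions have an optimal flow, even among finitely supported ones.

Our approach comes from the work of Aldroubi, Li and Rohde \cite{ALR} on the convexity of signal classes under transport transforms. They determine the deformations whose composition with every optimal map is again optimal. Their argument has three steps. A composition of gradients is a gradient only if the Hessians commute. Commutation with well-chosen matrices determines the algebraic form of a Hessian. Finally, a Hessian of that form must be constant. We apply this scheme to the composition law of the heat flow. Commutation as a test of optimality also appears in \cite{KM,Tan,LS}, and Frisch et al.\ \cite{FPVZ} use it to study flows that are gradients between all pairs of times.

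In \cite{ALR} the test matrices are obtained by varying the signal. Here $\mu$ is fixed, so they have to be found within a single flow. One of them is the covariance of $\mu$, but it gives no information when $\mu$ is isotropic. We obtain further test matrices from the complex zeros of the Laplace transform of $\mu$. At such a zero, the Hessian of its logarithm has a double pole with a coefficient of rank one.

\subsection{An overview of heat flow maps}
Let $Y\sim\mu$ and $G\sim\gamma$ be independent, and let $\nu_\sigma$ be the law of $\sigma Y+G$. The parameter $\sigma\ge0$ is the reciprocal of the noise level. Thus $\nu_0=\gamma$, and $\mu$ is recovered after rescaling as $\sigma\to\infty$. The heat flow provides diffeomorphisms $T_{\sigma_0,\sigma_1}$ that push $\nu_{\sigma_0}$ to $\nu_{\sigma_1}$ and satisfy
\[
T_{\sigma_1,\sigma_2}\circ T_{\sigma_0,\sigma_1}=T_{\sigma_0,\sigma_2}.
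\]
We say that $\mu$ \emph{has an optimal flow} if all these maps are optimal. The Kim--Milman map of the smoothed measure $\mu*\mathcal N(0,\sigma^{-2}I)$ is $\sigma^{-1}T_{0,\sigma}$.

\subsection{Contributions}

\subsubsection{Distributions with an optimal flow}
Suppose that $\int e^{|a|^p}d\mu(a)<\infty$ for some $p>1$. We prove that $\mu$ has an optimal flow if and only if it is an orthogonal product of one-dimensional and radial factors (Theorem \ref{thm:main}). Hence the known examples and their products are the only ones. The tail condition holds for every measure that is more log-concave than $\gamma$, which is the class of targets considered in \cite{KM} for this source. When the covariance has simple eigenvalues, a finite second moment is enough (Proposition \ref{prop:cov}).

\subsubsection{Optimality of a single map}
Suppose that $\mu$ has finite support. We prove that any one map $T_{\sigma_0,\sigma_1}$ with $0\le\sigma_0<\sigma_1<\infty$ is optimal if and only if $\mu$ is a product of one-dimensional measures in some orthonormal coordinates (Theorem \ref{thm:finite}). This decides the question left by \cite{Zha}. It also implies that the Kim--Milman and Brenier maps differ for an open dense set of targets (Corollary \ref{cor:generic}).

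\subsubsection{Practical implications}
The exact probability flow of a finite training set is not an optimal transport between any two positive noise levels, unless the set is a rectangular grid with product weights. Our results concern exact equality. They do not estimate the excess cost, which was found to be very small in the experiments of \cite{Khr}.

\subsection{Paper organization}
Section \ref{sec:prelim} defines the flow and the product models. Section \ref{sec:flow} classifies optimal flows, and Section \ref{sec:finite} treats a single flow map. In both sections the statements and examples come before the proofs. Section \ref{sec:summary} summarizes the results and lists what remains open.

\section{Preliminaries, Notation and Model Assumptions}\label{sec:prelim}

We write $\mP_2$ for the probability measures on $\R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. The commutator of two matrices is $[A,B]=AB-BA$, and $\partial_v$ is the derivative in the direction $v$. On $\CC^d$ the dot product is bilinear, and a matrix is symmetric if $A^T=A$.

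\subsection{Optimal transport maps}
We use the following form of Brenier's theorem; see \cite{Bre} and \cite[Theorem 2.12]{Vil}.

\begin{theorem}[Brenier]
Let $\nu,\nu'\in\mP_2$ with $\nu$ absolutely continuous. A map pushing $\nu$ to $\nu'$ is optimal for the quadratic cost if and only if it agrees $\nu$-a.e.\ with the gradient of a convex function. Such a map exists and is unique $\nu$-a.e.
\end{theorem}

In particular, if $\nu$ has a positive density, a $C^1$ transport map is optimal exactly when its Jacobian is everywhere symmetric and positive semidefinite.

\subsection{The heat flow}
Let $\mu\in\mP_2$. Denote by $m(\sigma,y)$ and $V(\sigma,y)$ the mean and the covariance of $Y$ given $\sigma Y+G=y$. This conditional law is proportional to
\[
e^{\sigma a\cdot y-\sigma^2|a|^2/2}\,d\mu(a).
\]
The weight is at most $e^{|y|^2/2}$. Therefore $m$ and $V$ are jointly continuous in $(\mu,\sigma,y)\in\mP_2\times[0,\infty)\times\R^d$, and $D_ym=\sigma V$. For $s>0$ put
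\[
K(\theta,s)=\log\int e^{\theta\cdot a-s|a|^2/2}\,d\mu(a),\qquad C(\theta,s)=\nabla^2_\theta K(\theta,s).
\]
For $\sigma>0$ we have $m(\sigma,y)=\nabla K(\sigma y,\sigma^2)$ and $V(\sigma,y)=C(\sigma y,\sigma^2)$, and these functions are real analytic.

The \emph{heat flow map} $T_{\sigma_0,\sigma_1}$ sends $y(\sigma_0)$ to $y(\sigma_1)$, where
\begin{equation}\label{eq:flow}
y'(\sigma)=m(\sigma,y(\sigma)).
\end{equation}
Solutions exist on all of $[0,\infty)$. Indeed, the conditional law is $\mu$ reweighted by a decreasing function of $|y-\sigma a|$. Hence $|y-\sigma m|^2\le\int|y-\sigma a|^2d\mu(a)$, which excludes forward blow-up. The inequality $y\cdot m(\sigma,y)\ge y\cdot m(\sigma,0)$ excludes backward blow-up. Thus $T_{\sigma_0,\sigma}$ is a $C^1$ diffeomorphism, and its Jacobian solves
\begin{equation}\label{eq:jac}
J'(\sigma)=\sigma V(\sigma,y(\sigma))J(\sigma),\qquad J(\sigma_0)=I.
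\end{equation}
The density $\rho(\sigma,y)=\int\gamma(y-\sigma a)\,d\mu(a)$ of $\nu_\sigma$ satisfies $\partial_\sigma\rho+\operatorname{div}(\rho m)=0$. So $T_{\sigma_0,\sigma_1}$ pushes $\nu_{\sigma_0}$ to $\nu_{\sigma_1}$.

\begin{remark}\label{rmk:param}
In the variables $t=\sigma^{-2}$ and $x=y/\sigma$, Equation \eqref{eq:flow} is the usual probability flow $\dot x=-\frac12\nabla\log(\mu*\mathcal N(0,tI))(x)$. The Ornstein--Uhlenbeck version in \cite{KM,Khr,LS} uses the variable $y/\sqrt{1+\sigma^2}$. Positive dilations of the source and the target preserve optimality, so our results apply to each version.
\end{remark}

Along a trajectory, $(y/\sigma)'=-\sigma^{-2}\,\mathbb E[G\mid\sigma Y+G=y]$. Hence $\sigma^{-1}T_{0,\sigma}$ has a limit $T^\mu$ in $L^2(\gamma)$ as $\sigma\to\infty$, and
\begin{equation}\label{eq:KM}
\|T^\mu-\sigma^{-1}T_{0,\sigma}\|_{L^2(\gamma)}\le\sqrt d/\sigma .
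\end{equation}
The limit pushes $\gamma$ to $\mu$ and is the \emph{Kim--Milman map}. Its existence for all $\mu\in\mP_2$ is also proved in \cite{CEP}. A shift of the time $t$ in Remark \ref{rmk:param} shows that the Kim--Milman map of $\mu*\mathcal N(0,\sigma^{-2}I)$ is $\sigma^{-1}T_{0,\sigma}$.

\subsection{Product models}

\begin{definition}
Suppose that $\R^d=W_1\oplus\dots\oplus W_k$ is an orthogonal sum of nonzero subspaces, and that $\mu$ is the product of its marginals $\mu_i$ on the $W_i$.
\begin{enumerate}
\item $\mu$ is \emph{decomposable} if this is possible with $k\ge2$.
\item $\mu$ is a \emph{coordinate product} if this is possible with all $W_i$ of dimension one.
\item $\mu$ is a \emph{radial product} if this is possible in such a way that, whenever $\dim W_i\ge2$, the centered version of $\mu_i$ is invariant under the orthogonal group of $W_i$.
\end{enumerate}
\end{definition}

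Two observations will be used repeatedly. Translating $\mu$ by $b$ replaces a trajectory $y(\sigma)$ by $y(\sigma)+\sigma b$, and so does not affect optimality. Also, a flow map of a product is the product of the flow maps of the factors, and it is optimal exactly when each of them is.

\section{Optimal flows and radial products}\label{sec:flow}

We first express optimality through commuting Hessians. The equivalence of (i) and (iii) below is the principle used in \cite{FPVZ,ALR}. Analyticity adds the formally weaker condition (ii).

\begin{proposition}\label{prop:comm}
For $\mu\in\mP_2$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu$ has an optimal flow.
\item[(ii)] For some $\sigma_0\ge0$, the set of $\sigma$ for which $T_{\sigma_0,\sigma}$ is optimal has an accumulation point in $(0,\infty)$.
\item[(iii)] Along each trajectory, the matrices $V(\sigma,y(\sigma))$, $\sigma\ge0$, commute with one another.
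\end{enumerate}
\end{proposition}

Since $V(0,y)$ is the covariance of $\mu$ for every $y$, one test matrix is available at once.

\begin{proposition}\label{prop:cov}
If $\mu\in\mP_2$ has an optimal flow, then it is the product of its marginals on the eigenspaces of its covariance. If the eigenvalues are simple, $\mu$ has an optimal flow if and only if it is a coordinate product.
\end{proposition}

The main result of this section requires no assumption on the covariance.

\begin{theorem}\label{thm:main}
Assume that
\begin{equation}\label{eq:tail}
\int e^{|a|^p}\,d\mu(a)<\infty\quad\text{for some }p>1.
\end{equation}
Then $\mu$ has an optimal flow if and only if it is a radial product.
\end{theorem}

\begin{corollary}\label{cor:discrete}
Let $\mu$ satisfy \eqref{eq:tail} and not be a radial product. Then the set of $t>0$ for which the Kim--Milman map of $\mu*\mathcal N(0,tI)$ is optimal has no accumulation point in $(0,\infty)$. If $\mu$ has compact support, this set is also bounded.
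\end{corollary}

\begin{example}
The uniform measure on a convex body has an optimal flow if and only if the body is an orthogonal product of Euclidean balls, where intervals count as balls. Thus boxes and right circular cylinders have optimal flows, while triangles and non-circular ellipses do not.
\end{example}

\subsection{Proofs of Section \ref{sec:flow}}

\subsubsection{Proofs of Propositions \ref{prop:comm} and \ref{prop:cov}}
We need two elementary lemmas.

\begin{lemma}\label{lm:family}
Let $A(\tau)$ be a real analytic family of real symmetric matrices on an open interval. If $[A,A']=0$, then $[A(\tau),A(\tau')]=0$ for all $\tau,\tau'$.
\end{lemma}

\begin{proof}
On a subinterval where the number of distinct eigenvalues is maximal, write $A=\sum\lambda_jP_j$ with smooth spectral projections. Differentiate $AP_j=\lambda_jP_j$ and multiply on the left by $P_i$, $i\ne j$. Since $P_iA'P_j=0$, this gives $P_iP_j'=0$. Hence $(I-P_j)P_j'=0$, and by symmetry
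\[
P_j'=(I-P_j)P_j'+P_j'(I-P_j)=0.
\]
So the matrices commute on the subinterval, and by analyticity everywhere.
\end{proof}

\begin{lemma}\label{lm:split}
Fix $s>0$, or fix $s=0$ if \eqref{eq:tail} holds. Suppose that a real symmetric matrix $B$ commutes with $C(\theta,s)$ for all $\theta\in\R^d$. Then $\mu$ is the product of its marginals on the eigenspaces of $B$.
\end{lemma}

\begin{proof}
The mixed second derivatives of $K(\cdot,s)$ between different eigenspaces vanish. Hence the Laplace transform of $e^{-s|a|^2/2}d\mu(a)$ factors over the eigenspaces. This measure is therefore a product, and so is $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comm}]
Clearly (i) implies (ii). Assume (ii) and fix a trajectory. The solution $J$ of \eqref{eq:jac} is analytic on $(0,\infty)$, so it is symmetric on this whole interval. Then $J'=\sigma VJ$ is symmetric as well. Thus $[V,J]=0$ and $[J,J']=0$. By Lemma \ref{lm:family} all the $J(\sigma)$ commute. So do the matrices $V=\sigma^{-1}J'J^{-1}$, and the value at $\sigma=0$ is included by continuity. This proves (iii).

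Under (iii) we have $J(\sigma_1)=\exp\int_{\sigma_0}^{\sigma_1}\sigma V\,d\sigma$. This matrix is symmetric and positive definite, which gives (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
The map $T_{0,1}$ is onto. So by (iii) the covariance commutes with $V(1,y)=C(y,1)$ for every $y$, and Lemma \ref{lm:split} applies. Conversely, (iii) is automatic in dimension one, so coordinate products have optimal flows.
\end{proof}

\subsubsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:discrete}}
The theorem reduces to the following proposition, whose proof occupies the rest of the section.

\begin{proposition}\label{prop:indec}
Let $d\ge2$. If $\mu$ satisfies \eqref{eq:tail}, has an optimal flow and is not decomposable, then it is radial about its mean.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\mu$ has an optimal flow, and write it as a product of indecomposable factors. Each factor satisfies \eqref{eq:tail} and has an optimal flow. By Proposition \ref{prop:indec}, $\mu$ is a radial product.

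For the converse it suffices to treat a centered radial measure. By symmetry, each trajectory stays on a line $\R e$, and along it $V$ is a linear combination of $I$ and $ee^T$. Hence condition (iii) holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:discrete}]
The first claim follows from Theorem \ref{thm:main} and Proposition \ref{prop:comm} with $\sigma_0=0$. If $\mu$ has compact support, then $m$, and hence $J$, is analytic across $\sigma=0$. Optimality of $T_{0,\sigma}$ along a sequence $\sigma\downarrow0$ would make $J$ symmetric for all $\sigma$. As in the proof of Proposition \ref{prop:comm}, the flow would then be optimal.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:indec}}
Throughout, $\mu$ satisfies the hypotheses of the proposition. Let
\[
M(\theta)=\int e^{\theta\cdot a}\,d\mu(a),\qquad \Lambda=\log M,\qquad E=\theta\cdot\nabla .
\]
By \eqref{eq:tail} and Young's inequality, $M$ is an entire function of finite order on $\CC^d$. From now on $C=C(\theta)$ denotes $C(\theta,0)=\nabla^2\Lambda$ unless $s$ is mentioned. Both $\nabla\Lambda$ and $C$ are meromorphic on $\CC^d$.

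\begin{lemma}\label{lm:identities}
Put $\dot C=-\frac12\Delta C-\partial_{\nabla\Lambda}C-C^2$. Then, on $\CC^d$,
\begin{align}
[C,EC]&=0,\label{eq:order0}\\
[\dot C,EC]+[C,E\dot C]&=[C,\Delta C+\partial_{\nabla\Lambda}C].\label{eq:order1}
\end{align}
\end{lemma}

\begin{proof}
Work first with real $\theta$ and $s>0$. From $\partial_sK=-\frac12(\Delta K+|\nabla K|^2)$ we get
\[
\partial_sC=-\tfrac12\Delta C-\partial_{\nabla K}C-C^2 .
\]
Along a trajectory, with $\theta=\sigma y$ and $s=\sigma^2$, the operator $\sigma\frac{d}{d\sigma}$ equals $E+s\partial_{\nabla K}+2s\partial_s$. By Proposition \ref{prop:comm}, $C(\theta,s)$ commutes with its derivative along the trajectory. Every $(\theta,s)$ lies on a trajectory, so
\[
[C,EC]=s\,[C,\Delta C+\partial_{\nabla K}C]\qquad(s>0).
\]
By \eqref{eq:tail}, $K$ is smooth up to $s=0$. The value and the $s$-derivative of this identity at $s=0$ give \eqref{eq:order0} and \eqref{eq:order1} on $\R^d$. They extend to $\CC^d$ by meromorphic continuation.
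\end{proof}

The next lemma diagonalizes $C$ near a zero of $M$.

\begin{lemma}\label{lm:frame}
There is a point $\theta_0$ of $Z=\{M=0\}$ with a neighborhood on which the following hold.
\begin{enumerate}
\item $Z$ is a smooth hypersurface transverse to $E$.
\item There are nonzero holomorphic symmetric matrices $P_1,\dots,P_l$ with $P_i^2=P_i$, $P_iP_j=0$ for $i\ne j$, $\sum P_i=I$ and $EP_i=0$.
\item $C=\sum\lambda_iP_i$ with meromorphic functions $\lambda_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $C=\sum_jH_j$ at the origin into homogeneous polynomial matrices. For real $\theta$, Equation \eqref{eq:order0} lets us apply Lemma \ref{lm:family} to $\tau\mapsto C(\tau\theta)$. It follows that $[H_i,H_j]=0$ on $\R^d$, and hence on $\CC^d$.

Let $\cA(\theta)$ be the complex unital algebra generated by the $H_j(\theta)$. It is commutative and consists of symmetric matrices, and $\cA(\tau\theta)=\cA(\theta)$ for $\tau\ne0$. It contains $C(\tau\theta)$ for small $\tau$. By continuation in $\tau$, it contains $C(\theta)$ whenever $M(\theta)\ne0$.

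Let $l$ be the maximum of $\dim\cA(\theta)$ over $\CC^d$. This maximum is attained wherever a certain nonzero polynomial does not vanish, and so at some real point. There the generators are commuting real symmetric matrices. Hence some real polynomial $H$ in the $H_j$ has $l$ distinct eigenvalues at that point. The set
\[
\Omega=\bigl\{\theta:\ \det\bigl(\tr H(\theta)^{i+j}\bigr)_{0\le i,j<l}\ne0\bigr\}
\]
is therefore open and dense. On $\Omega$ the matrix $H(\theta)$ has at least $l$ distinct eigenvalues. Since $\dim\cA(\theta)\le l$, it has exactly $l$, it is diagonalizable, and its spectral projections $P_i(\theta)$ span $\cA(\theta)$. These projections are locally holomorphic. They are the minimal idempotents of $\cA(\theta)$, a finite set that does not change under dilation of $\theta$. Thus $EP_i=0$. Consequently (2) and (3) hold near every nonzero multiple of a point of $\Omega$.

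Next, $Z$ is not empty. Otherwise $\Lambda$ would be a polynomial, since $M$ has finite order. Marcinkiewicz's theorem \cite{Mar} states that if the exponential of a polynomial in one variable is a characteristic function, then the polynomial has degree at most two. Applied on each line, it shows that $\mu$ would be a possibly degenerate Gaussian, and hence decomposable.

Take a smooth piece of $Z$. If $E$ were tangent to it everywhere, $M$ would vanish on an open part of a line through the origin. This contradicts $M(0)=1$. So a smaller piece is transverse to $E$. Its dilates fill an open set, which meets $\Omega$. This provides $\theta_0$.
\end{proof}

We work near $\theta_0$ and shrink the neighborhood when needed. If $r$ is a defining function of $Z$, then $O(r^j)$ means $r^j$ times a holomorphic quantity.

\begin{lemma}\label{lm:distance}
There are a holomorphic defining function $r$ of $Z$, an integer $k\ge1$ and a constant $c\ne0$ with the following properties. Put $n=\nabla r$, $S=\nabla^2r$ and $N=r+c$. Then
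\begin{gather}
n\cdot n=1,\qquad Sn=0,\qquad S\theta=0,\qquad \theta\cdot n=N,\label{eq:geom}\\
C=-\frac{k}{r^2}\,nn^T+\frac kr\,S+O(1).\label{eq:pole}
\end{gather}
After relabeling, $P_1=nn^T$. Moreover, $S$ is a linear combination of the $P_i$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a defining function of $Z$. Then $M$ is $\zeta^k$ times a nonvanishing function, for some $k\ge1$. The matrix $\zeta^2C$ is holomorphic, lies in the span of the $P_i$, and equals $-k\nabla\zeta\nabla\zeta^T$ on $Z$. An element of rank one in this span is a multiple of a single $P_i$ of rank one, which we call $P_1$. Taking traces gives $\nabla\zeta\cdot\nabla\zeta\ne0$. Thus $Z$ has a holomorphic normal $n$ with $n\cdot n=1$, and $P_1=nn^T$ on $Z$.

Write nearby points as $\theta=\xi+r\,n(\xi)$ with $\xi\in Z$. Then $\nabla r=n(\xi)$. This gives $n\cdot n=1$, $Sn=0$ and \eqref{eq:pole}.

By \eqref{eq:pole}, $r^2Cn=-kn+O(r^2)$. Applying $P_i$ gives $(r^2\lambda_i+k)P_in=O(r^2)$. For $i\ne1$ the holomorphic function $r^2\lambda_i$ vanishes on $Z$. Therefore
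\[
(I-P_1)n=O(r^2).
\]
Apply $E$, using $EP_1=0$ and $En=S\theta$. We find $(I-P_1)S\theta=0$ on $Z$. Also $P_1S=nn^TS=0$ on $Z$. Hence $S\theta=0$ on $Z$.

The gradient of $\theta\cdot n$ is $n+S\theta$. So $\theta\cdot n$ equals a constant $c$ on $Z$, and $c\ne0$ by transversality. From $\theta=\xi+rn(\xi)$ we obtain $\theta\cdot n=c+r$ on the whole neighborhood. Taking the gradient again gives $S\theta=0$ there. In particular,
\begin{equation}\label{eq:homog}
EN=N,\qquad En=0,\qquad ES=-S .
\end{equation}
Both $P_1$ and $nn^T$ are constant along $E$, and they agree on the transversal $Z$. Hence they agree near $\theta_0$. Finally, $rC+kP_1/r$ lies in the span of the $P_i$ and equals $kS$ on $Z$. So $S$ lies in this span on $Z$, and by \eqref{eq:homog} near $\theta_0$.
\end{proof}

So far we have used only \eqref{eq:order0}. The second identity determines the curvatures of $Z$.

\begin{lemma}\label{lm:projection}
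The matrix $U=NS$ satisfies $U^2=U$.
\end{lemma}

\begin{proof}
Let $w=\theta-Nn$. By \eqref{eq:geom}, $w\cdot n=0$ and $Sw=0$. Fix $i\ne1$, and put $v=P_iw$ and $\delta=\lambda_1-\lambda_i$. Since $S$ commutes with $P_i$, we have
\[
v\cdot n=0,\quad Sv=0,\quad Cv=\lambda_iv,\quad Ev=v,\quad \delta=-kr^{-2}(1+O(r)).
\]

Differentiate $Cn=\lambda_1n$ in any direction $X$ and take the dot product with $v$. This gives
\begin{equation}\label{eq:first}
v^T(\partial_XC)n=0 .
\end{equation}
Applying the Laplacian to $Cn=\lambda_1n$ gives
\[
(\Delta C)n+2\sum_j(\partial_jC)Se_j+C\Delta n=(\Delta\lambda_1)n+2S\nabla\lambda_1+\lambda_1\Delta n ,
\]
where the $e_j$ are the coordinate vectors. Here $\Delta n=\nabla\tr S$. Taking the dot product with $v$ and using the symmetry of the third derivatives of $\Lambda$, we obtain
\[
v^T(\Delta C)n=\delta\,\partial_v\tr S-2\tr(S\,\partial_vC).
\]
Since $\partial_vr=0$ and $\partial_vn=0$, Equation \eqref{eq:pole} gives $\partial_vC=kr^{-1}\partial_vS+O(1)$. Therefore
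\begin{equation}\label{eq:F}
F:=\frac{v^T(\Delta C)n}{\delta}=\partial_v\tr S+r\,\partial_v\tr(S^2)+O(r^2).
\end{equation}

By \eqref{eq:first}, the function $\varphi=n^T\dot Cv$ equals $-\delta F/2$. Multiply \eqref{eq:order1} by $n^T$ on the left and by $v$ on the right. We have $EC=\sum_j(E\lambda_j)P_j$ and $n^T(E\dot C)v=E\varphi-\varphi$, so
\[
-\varphi\,E\delta+\delta(E\varphi-\varphi)=\delta^2F .
\]
The left side equals $-\frac12\delta^2(EF-F)$. Hence $(E+1)F=0$.

By \eqref{eq:homog}, the operator $E+1$ annihilates $\partial_v\tr S$. Since $Er=c\ne0$ on $Z$, Equation \eqref{eq:F} now yields $\partial_v\tr(S^2)=0$ on $Z$. Sum over $i\ne1$, and use $P_1w=0$ and $\partial_wN=0$. We get
\begin{equation}\label{eq:trace}
\partial_w\tr(U^2)=0\quad\text{on }Z .
\end{equation}

Differentiating $Sn=0$ gives $\partial_nS=-S^2$. Thus $\partial_wS=ES-N\partial_nS=-S+NS^2$, and $\partial_wU=U^2-U$. The power sums $t_j=\tr(U^j)$ therefore satisfy
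\[
\partial_wt_j=j(t_{j+1}-t_j).
\]
By \eqref{eq:trace}, $t_3=t_2$ on $Z$. Since $w$ is tangent to $Z$, it follows that $\partial_wt_3=0$ on $Z$, and so $t_4=t_3$ there. By induction all $t_j$ with $j\ge2$ agree on $Z$. So the eigenvalues $u$ of $U$, counted with multiplicity, satisfy $\sum u^2(u-1)u^j=0$ for all $j\ge0$. By the Vandermonde determinant, each eigenvalue is $0$ or $1$. The matrix $U$ lies in the span of the $P_i$, so it is diagonalizable, and $U^2=U$ on $Z$. Since $EU=0$, this holds near $\theta_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:indec}]
By Lemma \ref{lm:projection}, the Hessian
\[
B=\nabla^2(N^2/2)=nn^T+U
\]
is a nonzero symmetric projection. We claim that it is constant. Differentiating $B^2=B$ gives $B(\partial_XB)B=0$ and $(I-B)(\partial_XB)(I-B)=0$. So the symmetric trilinear form $\nabla^3(N^2/2)$ vanishes if two of its arguments lie in the range of $B$, or two lie in the kernel. Of any three vectors taken from these two spaces, two lie in the same one. Thus the form is zero, which proves the claim.

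The constant matrix $B$ commutes with $C$ near $\theta_0$, and hence everywhere. For real $\theta$, its real and imaginary parts commute with $C(\theta)$. Since $\mu$ is not decomposable, Lemma \ref{lm:split} shows that both parts are scalar. Hence $B=I$.

Now $\theta=B\theta=Nn$ by \eqref{eq:geom}. Thus $C(\theta)\theta\wedge\theta=0$ near $\theta_0$, and hence everywhere. If $\Lambda_j$ is the homogeneous part of $\Lambda$ of degree $j$, then $(\nabla^2\Lambda_j)\theta=(j-1)\nabla\Lambda_j$. So $\nabla\Lambda_j\wedge\theta=0$ for $j\ge2$. By analyticity, $(\nabla\Lambda(\theta)-\nabla\Lambda(0))\wedge\theta=0$ on $\R^d$. The Laplace transform of the centered version of $\mu$ is therefore constant on spheres, and this measure is radial.
\end{proof}

\section{A single flow map and finite mixtures}\label{sec:finite}

The results of Section \ref{sec:flow} allow a flow to be optimal at isolated times. For finitely supported measures this cannot happen.

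\begin{theorem}\label{thm:finite}
Let $\mu$ have finite support, and let $0\le\sigma_0<\sigma_1<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $T_{\sigma_0,\sigma_1}$ is optimal.
\item[(ii)] $T_{\sigma_0,\sigma_1}$ is a gradient.
\item[(iii)] $\mu$ is a coordinate product.
\end{enumerate}
In particular, for each $t>0$, the Kim--Milman map of a finite mixture $\sum_j\pi_j\,\mathcal N(a_j,tI)$ is the Brenier map if and only if $\sum_j\pi_j\delta_{a_j}$ is a coordinate product.
\end{theorem}

This gives a precise form to the expectation in \cite{KM} that the two maps differ in general.

\begin{corollary}\label{cor:generic}
Let $d\ge2$. The set of $\mu\in\mP_2$ for which $T^\mu$ is not the Brenier map is open and dense in $(\mP_2,W_2)$.
\end{corollary}

\begin{example}
In $\R^2$ take the centers $0$, $e_1/2$, $e_2/2$ with equal weights, and $t=1/2$. The conditional covariance of the centers is at most $I/4$, so the log-density of the mixture has Hessian at most $-I$. This is an explicit measure, more log-concave than $\gamma$, whose Kim--Milman map is not optimal.
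\end{example}

\begin{example}\label{ex:triangle}
Theorem \ref{thm:finite} does not extend to zero noise. Let $\mu$ be uniform on three unit vectors $a_0,a_1,a_2\in\R^2$ with sum zero, and let $w_i$ be their conditional probabilities. Along a trajectory, $g=y\cdot(a_i-a_j)$ satisfies $g'=\frac32(w_i-w_j)$ and $w_i/w_j=e^{\sigma g}$. So $g$ increases if it starts positive. It follows that $m$ tends to the atom that maximizes $a_i\cdot y(0)$, whenever this atom is unique. Hence $T^\mu(z)=\nabla\max_i a_i\cdot z$ a.e., and this map is optimal. Yet the Kim--Milman map of $\mu*\mathcal N(0,tI)$ is optimal for no $t>0$.
\end{example}

\subsection{Proofs of Section \ref{sec:finite}}

\subsubsection{Proof of Theorem \ref{thm:finite}}
We follow trajectories far from the origin, where one atom dominates and the others contribute exponentially small terms. We then look for the largest pair of terms that do not commute.

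Let $\mu=\sum_{j\ge0}\pi_j\delta_{a_j}$ have at least two atoms, with all $\pi_j>0$. After a translation, $a_0=0$ is a vertex of their convex hull. Let $\Gamma$ be the set of nonempty finite sums of the $a_j$, $j\ge1$, with repetitions allowed. Choose $\omega\in\R^d$ so that the \emph{weight} $\ell(c)=\omega\cdot c$ is positive and injective on $\Gamma$, and so that
\begin{equation}\label{eq:generic}
\ell(c)+\ell(c')\ne2^{1/j}\ell(c)\quad\text{for all }j\ge1\text{ and all nonparallel }c,c'\in\Gamma .
\end{equation}
This excludes only countably many hyperplanes from a nonempty open cone. Finitely many elements of $\Gamma$ have weight below any given bound. The element $a$ of least weight is an atom, and we put $\alpha=\ell(a)$.

For large $R$, let $y_R=-R\omega+\eta$ be the trajectory with $\eta(\sigma_0)=0$. Along it, $m$ and $V$ are rational functions of the quantities
\begin{equation}\label{eq:u}
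u_j=\exp\bigl(-\sigma R\,\ell(a_j)+\sigma a_j\cdot\eta-\sigma^2|a_j|^2/2\bigr),\qquad j\ge1 .
\end{equation}
They vanish at $u=0$, and their denominators are powers of $\pi_0+\sum_{j\ge1}\pi_ju_j$. As long as $|\eta|\le1$, we have
\begin{equation}\label{eq:ubound}
u_j\le e^{1/2}e^{-\sigma R\,\ell(a_j)},
\end{equation}
and so $m$ and $V$ are $O(e^{-\alpha\sigma R})$. Integrating $\eta'=m$ shows that $\eta=O(1/R)$ uniformly on $[\sigma_0,\infty)$.

When $\sigma_0=0$, the part of the trajectory near $\sigma=0$ is not exponentially small. The next lemma lets us separate it from the rest.

\begin{lemma}\label{lm:Q}
The limit $Q(R)=\lim_{\sigma\to\infty}DT_{0,\sigma}(-R\omega)$ exists for large $R$, and $Q(R)\to I$ as $R\to\infty$. If a fixed linear combination of the entries of $Q(R)$ is $O(e^{-\kappa R})$ for some $\kappa>0$, then it vanishes for all large $R$.
\end{lemma}

\begin{proof}
In the variable $\tau=\sigma R$, Equations \eqref{eq:flow} and \eqref{eq:jac} read
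\[
\frac{d\eta}{d\tau}=\frac mR,\qquad \frac{dJ}{d\tau}=\frac{\tau}{R^2}VJ,\qquad \eta(0)=0,\quad J(0)=I .
\]
They make sense for complex $R$ through \eqref{eq:u}. We solve them along $[0,L]$, followed by the ray $\tau=L+xe^{i\chi}$, $x\ge0$, where
\[
|\chi|\le\pi/3,\qquad |\chi-\arg R|<\pi/5,\qquad |R|>R_0\ge L .
\]
On the ray, $\sigma=\tau/R$ is within distance $1$ of the sector $|\arg\sigma|\le\pi/5$. So for $|\eta|\le1$, the real part of $\sigma a_j\cdot\eta-\sigma^2|a_j|^2/2$ is bounded above independently of $L$, $R$ and $\chi$. Thus $u_j=O(e^{-\alpha(L+x/2)})$ uniformly. Fix $L$ so large that $|\pi_0+\sum\pi_ju_j|\ge\pi_0/2$ on the ray. If $R_0$ is large, the same bound holds on $[0,L]$, because there $u_j$ is close to the positive number $e^{-\tau\ell(a_j)}$.

Consequently $m$ and $V$ are $O(e^{-\alpha\operatorname{Re}\tau})$ as long as $|\eta|\le1$. For large $R_0$, the solution therefore exists on the whole path, with $\eta=O(|R|^{-1})$ and $J=I+O(|R|^{-2})$. Moreover $J$ converges along the ray, uniformly in $R$. For fixed $\chi$ the limit is holomorphic in $R$.

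For fixed $R$, the admissible rays fill a sector with vertex $L$. On it $J$ is holomorphic and $dJ/d\tau$ decays exponentially. So the limit does not depend on $\chi$. Hence $Q$ extends to a bounded holomorphic function on
\[
\{|R|>R_0,\ |\arg R|<8\pi/15\}.
\]

This sector is wider than a half-plane, so Watson's uniqueness argument \cite{Wat} applies. We recall it. Let $f$ be the given linear combination, and put $g(\zeta)=f(2R_0+\zeta^{31/30})$ for $\operatorname{Re}\zeta\ge0$. Then $g$ is bounded, and on the positive axis it decays faster than every exponential. For each $j\ge1$, the Phragm\'en--Lindel\"of principle in the two quadrants shows that $e^{j\zeta}g(\zeta)$ is bounded. The same principle in the half-plane then gives $|e^{j\zeta}g(\zeta)|\le\sup|g|$. Letting $j\to\infty$ yields $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We already know that (iii) implies (i), and (i) implies (ii). Assume (ii). This property passes to the factors of a product. By induction on $d$, it suffices to show that $\mu$ is decomposable when $d\ge2$. A point mass is decomposable, so we may use the setting above.

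\smallskip\noindent\emph{Step 1: oblique terms.}
Expanding the logarithm gives
\begin{equation}\label{eq:series}
K(\theta,s)=\log\pi_0+\sum_{c\in\Gamma}q_c(s)e^{c\cdot\theta}
\end{equation}
whenever $s\ge0$ and $\sum_{j\ge1}\pi_je^{a_j\cdot\theta}<\pi_0$. Each $q_c$ is a finite linear combination of decaying exponentials. Let $\Gamma^*=\{c\in\Gamma:q_c\not\equiv0\}$. Since $a$ has least weight, $q_a$ is a positive multiple of $e^{-s|a|^2/2}$.

Call $c\in\Gamma^*$ \emph{oblique} if it is neither parallel nor orthogonal to $a$. Suppose that no element is oblique. By \eqref{eq:series}, $C(\theta,1)$ commutes with $aa^T$ on an open set, and hence for all $\theta$. Then $\mu$ is decomposable by Lemma \ref{lm:split}.

Suppose instead that an oblique element exists. Let $b$ be the one of least weight, and put $\beta=\ell(b)>\alpha$. We will reach a contradiction.

\smallskip\noindent\emph{Step 2: expansion of the Jacobian.}
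Consider the interval $[\sigma_0,\sigma_1]$ if $\sigma_0>0$, and the interval $[\sigma_1,\infty)$ if $\sigma_0=0$. Let $\sigma_*>0$ be its left endpoint, and put $\varepsilon=e^{-\sigma_*R}$. Let $\Phi(R)$ be the solution operator of $J'=\sigma V(\sigma,y_R)J$ across this interval. For large $R$ we have on the interval
\[
\sigma V(\sigma,y_R(\sigma))=\sum_{c\in\Gamma^*}f_c(\sigma)\,cc^T,\qquad f_c(\sigma)=\sigma q_c(\sigma^2)e^{\sigma c\cdot y_R(\sigma)} .
\]
Picard iteration gives
\begin{equation}\label{eq:dyson}
\Phi=I+\sum_\bw\cI_\bw X_\bw .
\end{equation}
The sum runs over nonempty words $\bw=c_1\cdots c_n$ with letters in $\Gamma^*$, and
\[
X_\bw=c_1c_1^T\cdots c_nc_n^T,\qquad
\cI_\bw=\int_{\tau_1>\dots>\tau_n}f_{c_1}(\tau_1)\cdots f_{c_n}(\tau_n)\,d\tau ,
\]
with all $\tau_i$ in the interval. The weight of a word is the sum of the weights of its letters.

By \eqref{eq:ubound}, $\int|c|^2|f_c|\le g_c\varepsilon^{\ell(c)}$, where $g_c$ is a fixed multiple of $|c|^2$ times the coefficient of $x^{\ell(c)}$ in
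\[
-\log\Bigl(1-e^{1/2}\sum_{j\ge1}\frac{\pi_j}{\pi_0}x^{\ell(a_j)}\Bigr).
\]
Thus \eqref{eq:dyson} is majorized term by term by $\sum_n(\sum_cg_c\varepsilon^{\ell(c)})^n$. This series has nonnegative coefficients independent of $R$, and it converges for small $\varepsilon$. Hence, for each fixed $\lambda$,
\begin{equation}\label{eq:tailwords}
\sum_{\bw\text{ of weight}>\lambda}|\cI_\bw|\,\|X_\bw\|=O(\varepsilon^{\lambda+\kappa})\quad\text{for some }\kappa>0 .
\end{equation}

Write $\sigma q_c(\sigma^2)=h_c(\sigma-\sigma_*)^{n_c}+\cdots$ with $h_c\ne0$. Note that $n_a=0$. Substitute $\sigma=\sigma_*+x/R$, and use $\eta=O(1/R)$ and dominated convergence. This gives
\begin{align}
\cI_c&=\varepsilon^{\ell(c)}R^{-n_c-1}\bigl(h_c\,n_c!\,\ell(c)^{-n_c-1}+o(1)\bigr),\label{eq:single}\\
\cI_{ba}-\cI_{ab}&=\varepsilon^{\alpha+\beta}R^{-n_b-2}\bigl(h_ah_bD+o(1)\bigr),\label{eq:pair}
\end{align}
where
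\begin{align*}
D&=\int_0^\infty\!\!\int_0^\infty\operatorname{sgn}(x-x')\,x^{n_b}e^{-\beta x-\alpha x'}\,dx'\,dx\\
&=\frac{n_b!}{\alpha}\Bigl(\frac1{\beta^{n_b+1}}-\frac2{(\alpha+\beta)^{n_b+1}}\Bigr).
\end{align*}
By \eqref{eq:generic}, $D\ne0$.

\smallskip\noindent\emph{Step 3: the symmetry condition.}
If $\sigma_0>0$, put $Q=I$. The conclusions of Lemma \ref{lm:Q} hold trivially for this $Q$, and $\Phi$ is symmetric by (ii).

If $\sigma_0=0$, take $Q$ from Lemma \ref{lm:Q}. Then $Q=\Phi J$, where $J=DT_{0,\sigma_1}(-R\omega)$ is symmetric by (ii). Since $\Phi=I+O(\varepsilon^\alpha)$, the matrix $Q-Q^T$ is exponentially small, and so it vanishes. Also $\Phi Q^T=\Phi J\Phi^T=Q\Phi^T$.

In both cases, therefore, $Q$ is symmetric and $\Phi Q=Q\Phi^T$. Put $e=a/|a|$ and $\Pi=I-ee^T$. By \eqref{eq:dyson},
\begin{equation}\label{eq:master}
\sum_\bw\cI_\bw\,\Pi\bigl(X_\bw Q-QX_\bw^T\bigr)e=0 .
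\end{equation}

\smallskip\noindent\emph{Step 4: comparison of the terms in order of weight.}
The only word of weight $\alpha$ is $a$, and it contributes $-\cI_a|a|^2\,\Pi Qe$ to \eqref{eq:master}. By \eqref{eq:tailwords} and \eqref{eq:single}, $\Pi Qe$ is exponentially small. It vanishes by Lemma \ref{lm:Q}. Thus $Q$ commutes with $\Pi$, and $Qe=\varrho e$ with $\varrho=e^TQe\to1$. If a word has no oblique letter, then $X_\bw$ also commutes with $\Pi$. Such words therefore contribute nothing.

A single oblique letter $c$ contributes
\[
\cI_c\,(c\cdot e)\,(\varrho I-Q)\Pi c .
\]
A longer word with an oblique letter has weight at least $\alpha+\beta$, with equality only for $ab$ and $ba$.

Take the finitely many oblique $c$ with $\ell(c)<\alpha+\beta$ in increasing order of weight. Their weights are distinct. Once the earlier terms are known to vanish, \eqref{eq:tailwords}, \eqref{eq:single} and \eqref{eq:master} show that $(\varrho I-Q)\Pi c$ is exponentially small. This vector is linear in $Q$, so it vanishes by Lemma \ref{lm:Q}. In particular,
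\[
Q\Pi b=\varrho\,\Pi b .
\]
The only possible letter of weight $\alpha+\beta$ is $a+b$. Since $\Pi(a+b)=\Pi b$, it contributes nothing either.

Among the words of weight at most $\alpha+\beta$, only $ba$ and $ab$ remain. Computing their contributions and using \eqref{eq:tailwords}, we obtain
\[
\varrho\,|a|\,(a\cdot b)\,(\cI_{ba}-\cI_{ab})\,\Pi b=O(\varepsilon^{\alpha+\beta+\kappa})
\]
for some $\kappa>0$. Since $b$ is oblique, $(a\cdot b)\Pi b\ne0$. This contradicts \eqref{eq:pair}.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:generic}}
\begin{proof}
Let $\mu_n\to\mu$ in $W_2$, and suppose that each $T^{\mu_n}$ is optimal. The vector fields in \eqref{eq:flow} converge locally uniformly, so the flow maps $T_{0,\sigma}$ converge pointwise. Fatou's lemma and \eqref{eq:KM} give, for the flow of $\mu$,
\[
\|\sigma^{-1}T_{0,\sigma}-\mathrm{id}\|_{L^2(\gamma)}\le W_2(\gamma,\mu)+\sqrt d/\sigma .
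\]
Letting $\sigma\to\infty$ shows that $T^\mu$ is optimal. Hence the set in the corollary is open.

The support of a coordinate product is a product set. So a measure with a prime number of atoms, not all on one line, is not a coordinate product. Such measures are dense in $\mP_2$, and so are their convolutions with $\mathcal N(0,tI)$, $t>0$. By Theorem \ref{thm:finite}, these convolutions belong to the set.
\end{proof}

\section{Summary and Open questions}\label{sec:summary}

\subsection{List of contributions}
Under the tail condition \eqref{eq:tail}, the distributions with an optimal heat flow are exactly the radial products. For a finitely supported distribution, each individual flow map between positive noise levels is optimal exactly when the distribution is a coordinate product. In dimension at least two, the Kim--Milman and Brenier maps agree only on a closed nowhere dense subset of $\mP_2$.

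\subsection{Open questions}
The following points are not settled here.
\begin{enumerate}
\item Does Theorem \ref{thm:main} hold for every $\mu\in\mP_2$? Proposition \ref{prop:cov} reduces this to measures with scalar covariance. Our proof uses \eqref{eq:tail} to obtain an entire Laplace transform that has a zero.
\item Is the exceptional set in Corollary \ref{cor:discrete} always empty, as it is for finitely supported measures?
\item For which finitely supported $\mu$ is the zero-noise map $T^\mu$ optimal? Example \ref{ex:triangle} shows that this class is larger than the class of coordinate products.
\end{enumerate}

\end{document}
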